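# A SHORT PROOF OF THE WASSERSTEIN BOUND FOR COMPLETELY RANDOM VECTORS WITH FINITE SECOND MOMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider two infinitely active completely random vectors with the same marginals and finite second moments, without drift or fixed atoms. Catalano, Lijoi and Prünster bounded the Wasserstein distance between their values on a set by a limit of rescaled distances between truncated Lévy measures. They also showed that the limit is finite and is the same for all compatible truncations. We give a short proof of this theorem, in any dimension. Since jumps have nonnegative inner products, the transport problem between two truncations reduces to a supremum over partial couplings, and this supremum increases with the truncations. Monotone convergence then identifies the limit, and one Poisson coupling gives the bound.

*MSC2020 subject classifications.* 60G57, 60E07, 49Q22.

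*Key words and phrases.* Bayesian nonparametrics, completely random vectors, Lévy measure, partial coupling, Wasserstein distance.

## 1. Introduction

Observations that come in groups are commonly modeled as partially exchangeable [5]. A Bayesian analysis then needs a prior for a vector of random probabilities, one for each group, and their dependence determines how much the groups learn from each other. Many priors of this kind are obtained by transforming random measures with independent increments [12]. When the increments are jointly independent, the measures form a *completely random vector* (CRV).

Catalano, Lijoi and Prünster [4] proposed to quantify the dependence of a CRV by its Wasserstein distance from the CRV with the same marginals and identical coordinates, which corresponds to exchangeability. Models are specified through Lévy intensities, so this distance has to be controlled in terms of them. This is the purpose of their main bound, [4], Theorem 5. For infinitely active CRVs with the same marginals and finite second moments, without drift or fixed atoms, it states that

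$$
\mathcal W\big(\tilde{\boldsymbol\mu}^1(A),\tilde{\boldsymbol\mu}^2(A)\big)\le \lim_{r\to+\infty}\sqrt r\,\mathcal W\big(\rho^1_{r,A,D_1},\rho^2_{r,A,D_2}\big), \tag{1}
$$

where $\rho^i_{r,A,D_i}$ is the $i$th Lévy measure, truncated to mass $r$ along a compatible family of sets $D_i$ and then normalized. It also states that the limit is finite and does not depend on $D_1$ and $D_2$.

The proof in [4] separates small jumps from large ones and shows that the former are negligible. It treats the latter with an inequality for compound Poisson laws that refines the approach of Mariucci and Reiß [14]. A further argument, based on mixture decompositions and the triangle inequality, compares different truncations.

The closest later work is by Catalano, Lavenant, Lijoi and Prünster [3]. Their Proposition 1 identifies the limit in (1) with the extended Wasserstein distance $\mathcal W_*$ of [6, 8], in which the origin acts as a reservoir of mass, and their Remark 4 takes the inequality itself from [4]. (We follow the main text of the first arXiv version of [3], and have not compared our argument with the proofs in its supplement.) Couplings of Lévy measures are used to couple random measures by Catalano and Lavenant [2], and to construct optimal couplings of Lévy processes by Kang and Lim [9] and Lim and Ooi [13].

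Here we prove the whole theorem from one observation. After expanding the square, the transport problem consists in maximizing $\int\langle x,y\rangle\,d\gamma$ over couplings $\gamma$. On the positive orthant the integrand is nonnegative, so the supremum is unchanged if the marginals of $\gamma$ are only required to be *dominated* by the given measures. The relaxed supremum makes sense for infinite measures and is monotone in them. The existence, finiteness and invariance of the limit therefore come from a single use of monotone convergence. No estimate for small jumps or compound Poisson laws is needed. Neither is any theory of $\mathcal W$ or $\mathcal W_*$, such as the triangle inequality, compactness, duality or the existence of optimal couplings.

The ingredients are classical. Passing from quadratic cost to inner products is standard in optimal transport [10], and dominated marginals are the setting of optimal partial transport [1]. Our Poisson coupling is the common shock construction (see [7]), with unmatched mass sent to the origin as in [6, 8, 9]. The contribution of this note is to combine them so that the limit in (1) becomes an exchange of two suprema.

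Section 2 fixes the setting and Section 3 states the theorem. Section 4, which is not needed for the theorem, recovers the known formulas for the distance from exchangeability. The proofs are collected in Section 5.

## 2. Preliminaries

Let $d\ge1$ and $\Omega=[0,+\infty)^d\setminus\{0\}$; the case considered in [4] is $d=2$. For probability laws on $\mathbb R^d$, or random vectors with these laws, $\mathcal W^2$ is the infimum of $\mathbb E\|X-Y\|^2$ over all couplings $(X,Y)$. For a Borel measure $\alpha$ on $\Omega$, we write $M(\alpha)=\int\|s\|^2\,d\alpha$.

As in [4], a CRV $\tilde{\boldsymbol\mu}=(\tilde\mu_1,\dots,\tilde\mu_d)$ on a Polish space $\mathbb X$ is always taken without drift or fixed atoms. Thus $\tilde{\boldsymbol\mu}(A)$ is distributed as $\int_{\Omega\times A}s\,d\mathcal N$, where $\mathcal N$ is a Poisson random measure on $\Omega\times\mathbb X$ whose mean measure $\nu$ is the Lévy intensity. We fix a Borel set $A\subset\mathbb X$ and put $\nu_A=\nu(\cdot\times A)$, so that

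$$
\mathbb E\,e^{-\langle u,\tilde{\boldsymbol\mu}(A)\rangle}=\exp\Big\{-\int_\Omega\big(1-e^{-\langle u,s\rangle}\big)\,d\nu_A\Big\},\qquad u\in[0,+\infty)^d. \tag{2}
$$

The standing moment assumptions (6) and (7) of [4] give

$$
\int_\Omega\big(\|s\|+\|s\|^2\big)\,d\nu_A<+\infty. \tag{3}
$$

In particular, $\nu_A$ is finite outside every neighborhood of the origin, and $\mathbb E\tilde{\boldsymbol\mu}(A)=\int s\,d\nu_A$. Two CRVs are in the same *Fréchet class* if their $j$th coordinates have the same law for every $j$.

The truncations are those of [4], Definition 4, stated for the fixed set $A$.

**Definition 1.** Let $B(\epsilon)$, $\epsilon\in(0,1]$, be measurable neighborhoods of the origin in $\Omega$, and let $D(\epsilon)=\Omega\setminus B(\epsilon)$. The family $D$ is *compatible* with $\tilde{\boldsymbol\mu}$ if:

- (B1) $B(\epsilon)\subset B(\epsilon')$ whenever $\epsilon\le\epsilon'$;
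- (B2) $\nu_A(\bigcap_\epsilon B(\epsilon))=0$;
- (B3) for every sufficiently large $r$ there is an $\epsilon_r$ with $\nu_A(D(\epsilon_r))=r$.

For such $r$, we define $\rho_{r,A,D}=r^{-1}\nu_A|_{D(\epsilon_r)}$.

Condition (B3) forces $\nu_A(\Omega)=+\infty$. This is the only form of infinite activity that the theorem needs.

## 3. Bounds on Fréchet classes

We first introduce the quantity that will turn out to be the limit in (1).

**Definition 2.** Let $\alpha,\beta$ be Borel measures on $\Omega$ with $M(\alpha),M(\beta)<+\infty$. A *partial coupling* of $\alpha$ and $\beta$ is a finite measure $\gamma$ on $\Omega\times\Omega$ whose marginals satisfy $\gamma_1\le\alpha$ and $\gamma_2\le\beta$. We set

$$
I(\gamma)=\int\langle x,y\rangle\,d\gamma,\qquad K(\alpha,\beta)=\sup_\gamma I(\gamma),\qquad \Delta(\alpha,\beta)=M(\alpha)+M(\beta)-2K(\alpha,\beta),
$$

where the supremum is over all partial couplings.

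Since $0\le2\langle x,y\rangle\le\|x\|^2+\|y\|^2$ on $\Omega\times\Omega$, we have

$$
0\le\Delta(\alpha,\beta)\le M(\alpha)+M(\beta)<+\infty. \tag{4}
$$

**Theorem 1** ([4], Theorem 5, for $d=2$). *Let $\tilde{\boldsymbol\mu}^1,\tilde{\boldsymbol\mu}^2$ be CRVs satisfying (3). Assume that they are in the same Fréchet class or, more generally, that $\mathbb E\tilde{\boldsymbol\mu}^1(A)=\mathbb E\tilde{\boldsymbol\mu}^2(A)$. If $D_i$ is compatible with $\tilde{\boldsymbol\mu}^i$ for $i=1,2$, then*

$$
\mathcal W\big(\tilde{\boldsymbol\mu}^1(A),\tilde{\boldsymbol\mu}^2(A)\big)^2\le\Delta(\nu^1_A,\nu^2_A)=\lim_{r\to+\infty}r\,\mathcal W\big(\rho^1_{r,A,D_1},\rho^2_{r,A,D_2}\big)^2. \tag{5}
$$

*In particular, the limit exists, is finite and does not depend on $D_1$ and $D_2$.*

The link between $\Delta$ and the Wasserstein distance is the following elementary identity.

**Proposition 2.** *If $\alpha,\beta$ are measures on $\Omega$ with finite second moments and the same mass $r\in(0,+\infty)$, then $r\,\mathcal W(\alpha/r,\beta/r)^2=\Delta(\alpha,\beta)$.*

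**Remark 1.** The proof also gives a bound at each level of truncation. Write $\epsilon^i_r$ for the index in (B3) associated with $D_i$. Under the assumptions of Theorem 1, the quantity

$$
r\,\mathcal W\big(\rho^1_{r,A,D_1},\rho^2_{r,A,D_2}\big)^2+\sum_{i=1}^2\int_{B_i(\epsilon^i_r)}\|s\|^2\,d\nu^i_A
$$

is nonincreasing in $r$ and converges to $\Delta(\nu_A^1,\nu_A^2)$. Indeed, in the notation of Section 5.2 it equals $M(\alpha)+M(\beta)-2K(\alpha_r,\beta_r)$. It therefore bounds the left-hand side of (5) for every admissible $r$.

**Remark 2.** Finiteness of second moments is assumed throughout [4] and used in its proof, although the statement there mentions only the first moment condition. It cannot be dropped. Take $d=2$ and marginal Lévy density $s^{-1}(1+s)^{-3/2}$. Let $\tilde{\boldsymbol\mu}^1$ have independent coordinates and $\tilde{\boldsymbol\mu}^2$ identical ones, so that $\nu^1_A$ lives on the axes and $\nu^2_A$ on the diagonal. A point $x$ on an axis is at distance $\|x\|/\sqrt2$ from the diagonal. Hence the limit in (5) is at least $M(\nu^1_A)/2=+\infty$.

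**Remark 3.** In [4], Section 9.5, invariance of the limit is deduced from the assertion that two truncations of mass $r$ differ by a set whose mass tends to zero. This intermediate assertion can fail. Let $\nu_A$ have density $e^{-s}/s$ on each of the two axes, and take $D(\epsilon)=\{s_1+s_2>\epsilon\}$ and $D^*(\epsilon)=\{s_1+2s_2>\epsilon\}$. Since $\int_\epsilon^\infty e^{-s}s^{-1}\,ds=-\log\epsilon+c+o(1)$, equality of the masses forces $\epsilon^*_r/\epsilon_r\to\sqrt2$. It follows that $\nu_A(D(\epsilon_r)\setminus D^*(\epsilon^*_r))\to\frac12\log2$. The theorem is unaffected, and our proof never compares two truncations of the same measure.

## 4. Bounds on exchangeability

Let $d=2$. When one measure lives on the diagonal, $K$ can be computed by the classical Hoeffding–Fréchet argument. The resulting formula is known, from [4], Theorems 2 and 8, and [3], Proposition 3. We record it because Definition 2 lets us treat laws and Lévy measures together.

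**Proposition 3.** *Let $\alpha$ on $\Omega$ and $\pi$ on $(0,+\infty)$ have finite second moments and the same mass $\ell\in(0,+\infty]$. Assume that $\alpha(x_1+x_2=u)=0$ for all $u$, and let $\beta$ be the image of $\pi$ under $t\mapsto(t,t)$. Set*

$$
h(u)=\alpha(x_1+x_2>u),\qquad U(v)=\pi((v,+\infty)),\qquad T(x)=\inf\{v>0: U(v)\le h(x_1+x_2)\}.
$$

*Then $T$ maps $\alpha$ to $\pi$, and*

$$
\Delta(\alpha,\beta)=\sum_{j=1}^2\int|x_j-T(x)|^2\,d\alpha. \tag{6}
$$

For $\alpha=\nu_A$ and $\pi$ the common marginal Lévy measure, and under the assumptions above, (6) is the constant $K^+_{\nu,A}$ of [4], Theorem 8.

Alternatively, let $\alpha$ be the law of $(X_1,X_2)=\tilde{\boldsymbol\mu}(A)$ and $\pi$ the law of $X_1$, where (3) holds and the marginals are equal and infinitely active on $A$. An infinitely divisible law with infinite Lévy measure has no atoms ([15], Theorem 27.4), so Proposition 3 applies with $\ell=1$. Together with Proposition 2, it shows that $x\mapsto(T(x),T(x))$ is an optimal map, with $T(x)=F_{X_1}^{-1}(F_{X_1+X_2}(x_1+x_2))$, and that

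$$
\mathcal W\big((X_1,X_2),(X_1,X_1)\big)^2=4\Big(\mathbb EX_1^2-\mathbb E\Big[\frac{X_1+X_2}{2}\,T(X_1,X_2)\Big]\Big).
$$

In [4], Theorem 2, $X_1$ appears in place of the average $(X_1+X_2)/2$. The two expressions agree when the law of $(X_1,X_2)$ is symmetric.

## 5. Proofs

### 5.1. Background results

Theorem 1 uses only the following textbook facts; see [11], Chapters 2–4. Every $\sigma$-finite measure $\Lambda$ is the mean measure of a Poisson random measure $\mathcal N$. If $f$ is $\mathbb R^d$-valued and $\int(\|f\|+\|f\|^2)\,d\Lambda<+\infty$, then $\int f\,d\mathcal N$ converges absolutely a.s., and

$$
\mathbb E\Big\|\int f\,d\mathcal N\Big\|^2=\Big\|\int f\,d\Lambda\Big\|^2+\int\|f\|^2\,d\Lambda. \tag{7}
$$

For measurable $g\ge0$,

$$
\mathbb E\,e^{-\int g\,d\mathcal N}=\exp\Big\{-\int(1-e^{-g})\,d\Lambda\Big\}. \tag{8}
$$

We also note one identity. Let $\Lambda$ be a measure on $[0,+\infty)^d\times[0,+\infty)^d$ whose marginals agree on $\Omega$ with $\alpha$ and $\beta$, where $M(\alpha),M(\beta)<+\infty$. Expanding the square gives

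$$
\int\|x-y\|^2\,d\Lambda=M(\alpha)+M(\beta)-2I(\Lambda). \tag{9}
$$

### 5.2. Proof of Theorem 1

Write $\alpha=\nu^1_A$ and $\beta=\nu^2_A$. Let $E_r=D_1(\epsilon^1_r)$ and $F_r=D_2(\epsilon^2_r)$ be the truncation sets of mass $r$, and put $\alpha_r=\alpha|_{E_r}$ and $\beta_r=\beta|_{F_r}$.

*The limit.* The sets $D_1(\epsilon)$ have finite mass by (3) and are nested by (B1), so one with strictly larger mass contains one with smaller mass. Hence $E_r$ increases with $r$ and eventually contains each $D_1(\epsilon)$. By (B2), its union over $r$ has $\alpha$-null complement. The same holds for $F_r$ and $\beta$. In particular, $M(\alpha_r)\uparrow M(\alpha)$ and $M(\beta_r)\uparrow M(\beta)$.

Enlarging the measures enlarges the set of partial couplings, so $K(\alpha_r,\beta_r)$ is nondecreasing and at most $K(\alpha,\beta)$. Conversely, let $\gamma$ be a partial coupling of $\alpha$ and $\beta$. Its restriction to $E_r\times F_r$ is a partial coupling of $\alpha_r$ and $\beta_r$. These rectangles increase to a set of full $\gamma$-measure, because $\gamma_1\le\alpha$ and $\gamma_2\le\beta$. By monotone convergence,

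$$
\lim_{r\to+\infty}K(\alpha_r,\beta_r)\ge\lim_{r\to+\infty}\int_{E_r\times F_r}\langle x,y\rangle\,d\gamma=I(\gamma).
$$

Taking the supremum over $\gamma$ gives $K(\alpha_r,\beta_r)\uparrow K(\alpha,\beta)$. Proposition 2 now yields

$$
r\,\mathcal W\big(\rho^1_{r,A,D_1},\rho^2_{r,A,D_2}\big)^2=\Delta(\alpha_r,\beta_r)\longrightarrow\Delta(\alpha,\beta).
$$

This limit is finite by (4), and its definition does not involve $D_1$ or $D_2$.

*The inequality.* Given a partial coupling $\gamma$ of $\alpha$ and $\beta$, pair the unused mass with the origin:

$$
\Lambda=\gamma+(\alpha-\gamma_1)\otimes\delta_0+\delta_0\otimes(\beta-\gamma_2).
$$

This measure is $\sigma$-finite, its marginals agree with $\alpha$ and $\beta$ on $\Omega$, and $I(\Lambda)=I(\gamma)$. Let $\mathcal N$ be a Poisson random measure with mean $\Lambda$, and set $X=\int x\,d\mathcal N$ and $Y=\int y\,d\mathcal N$. By (8) and (2), $X$ and $Y$ have the laws of $\tilde{\boldsymbol\mu}^1(A)$ and $\tilde{\boldsymbol\mu}^2(A)$. Their means are equal, so $\int(x-y)\,d\Lambda=0$. By (3) we may apply (7) to $f(x,y)=x-y$, and then (9) gives

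$$
\mathcal W\big(\tilde{\boldsymbol\mu}^1(A),\tilde{\boldsymbol\mu}^2(A)\big)^2\le\mathbb E\|X-Y\|^2=\int\|x-y\|^2\,d\Lambda=M(\alpha)+M(\beta)-2I(\gamma).
$$

The infimum of the right-hand side over $\gamma$ is $\Delta(\alpha,\beta)$. $\square$

### 5.3. Proof of Proposition 2

By (9), $r\,\mathcal W(\alpha/r,\beta/r)^2=M(\alpha)+M(\beta)-2\sup I(\gamma)$, where the supremum is over measures with marginals exactly $\alpha$ and $\beta$. Every such measure is a partial coupling. Conversely, let $\gamma$ be a partial coupling of mass $q$. If $q=r$, its marginals are already $\alpha$ and $\beta$. If $q<r$, then

$$
\gamma+\frac{(\alpha-\gamma_1)\otimes(\beta-\gamma_2)}{r-q}
$$

has marginals $\alpha$ and $\beta$, and its value of $I$ is at least $I(\gamma)$ because $\langle x,y\rangle\ge0$. The supremum therefore equals $K(\alpha,\beta)$. $\square$

This completes the proof of Theorem 1.

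### 5.4. Proof of Proposition 3

The function $h$ is finite, continuous and nonincreasing on $(0,+\infty)$, with limits $\ell$ and $0$ at the endpoints. Hence $x\mapsto h(x_1+x_2)$ maps $\alpha$ to Lebesgue measure on $(0,\ell)$, and in particular $0<T<+\infty$ $\alpha$-a.e. Since $U$ is right continuous, $T(x)>v$ if and only if $h(x_1+x_2)<U(v)$. Thus $\alpha(T>v)=U(v)$ for all $v>0$, that is, $T$ maps $\alpha$ to $\pi$.

As $T$ is a nondecreasing function of $x_1+x_2$, the sets $\{x_1+x_2>u\}$ and $\{T>v\}$ are nested. Their intersection therefore has $\alpha$-measure $\min\{h(u),U(v)\}$. Any partial coupling $\gamma$ satisfies $y_1=y_2$ $\gamma$-a.e., so Tonelli's theorem gives

$$
\begin{aligned}
I(\gamma)&=\int_0^\infty\!\!\int_0^\infty\gamma(x_1+x_2>u,\ y_1>v)\,du\,dv\\
&\le\int_0^\infty\!\!\int_0^\infty\min\{h(u),U(v)\}\,du\,dv=\int(x_1+x_2)\,T(x)\,d\alpha.
\end{aligned}
$$

Let $\Lambda$ be the image of $\alpha$ under $x\mapsto(x,(T(x),T(x)))$. The last integral is $I(\Lambda)$. The restrictions of $\Lambda$ to $\{\|x\|>1/n\}$ are partial couplings, and their values of $I$ increase to $I(\Lambda)$. Hence $K(\alpha,\beta)=I(\Lambda)$, and (6) follows from (9). $\square$
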